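\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\basis}{\mathrm{basis}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}

\title{A Dichotomy for Constraint Satisfaction over Definable Unary Expansions of Skolem Arithmetic without Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We classify the problems $\CSP(\N;\times,U_1,\ldots,U_s)$ in which the sets $U_i$ are first-order definable in Skolem Arithmetic without constants. Each is in P or NP-complete, according to an explicit and decidable criterion. Gla\ss er, Jonsson and Martin proved NP-hardness for a non-empty $U\subseteq\N\setminus\{0,1\}$ whose members have only finitely many different least exponents, and conjectured that every other definable $U$ is tractable. We refute this. Every infinite set of least exponents that arises from a definable $U$ arises both from a tractable one and from an NP-complete one.
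\end{abstract}

\section{Introduction}

The \emph{constraint satisfaction problem} $\CSP(\Gamma)$ of a relational structure $\Gamma$ asks whether a given conjunction of atoms can be satisfied in $\Gamma$. For finite $\Gamma$ it is in P or NP-complete, as conjectured by Feder and Vardi \cite{FV} and proved by Bulatov \cite{Bul} and Zhuk \cite{Zhuk}. Over infinite domains one looks for such dichotomies within natural classes. They are known, for example, for the semilinear expansions of addition over the rationals \cite{JT} and for the expansions of $(\Z;+)$ that are first-order (fo) definable in $(\Z;+,1)$ \cite{BMMM}.

Gla\ss er, Jonsson and Martin \cite{GJM} began the corresponding programme for Skolem Arithmetic $(\N;\times)$. As its first stage they proposed to classify $\CSP(\N;\times,U)$ for all sets $U$ that are fo-definable without constants. The \emph{basis} of $U\subseteq\N\setminus\{0,1\}$ collects, for each $x\in U$, the least exponent in the prime factorisation of $x$. They proved NP-hardness when the basis is finite and non-empty \cite[Theorem~5]{GJM}, and tractability when $U\supseteq\{a,a^2,a^3,\ldots\}$ for some $a>1$ \cite[Proposition~11]{GJM}. They conjectured that their lower bound is tight, in that every definable $U$ with an infinite basis gives a problem in P \cite[Conjecture~1]{GJM}.

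In this paper we determine exactly how far that lower bound extends, assuming $\mathrm{P}\neq\mathrm{NP}$. For any finite number of sets definable without constants, we show that either one particular polynomial-time algorithm solves the CSP, or the CSP is NP-complete (Theorem~\ref{thm:main}). This completes the first stage of the programme. The algorithm tracks two features of a number: how many prime factors it has, counted with multiplicity, and the greatest common divisor of its exponents. Roughly, the problem is tractable when members of the given sets can be rebuilt from these two features in a uniform way.

The conjecture turns out to be false, and the basis does not locate the boundary. Every infinite basis of a definable set occurs on both sides of it (Theorem~\ref{thm:basis}). The boundary can be delicate. If $U$ consists of the numbers with exactly $j\geq 1$ odd exponents, then the problem is in P for odd $j$ and NP-complete for even $j$. With ``at least $j$'' it is always in P.

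Section~\ref{sec:main} proves the dichotomy and Section~\ref{sec:basis} draws these consequences.

\textbf{Related work}. The closest results beyond \cite{GJM} are the dichotomies for promise equations over monoids by Larrauri and \v{Z}ivn\'y \cite{LZ} and, with additional relations, by Larrauri, Mottet and \v{Z}ivn\'y \cite{LMZ}. They require a finite target monoid and a finitely generated source. Here the monoid is not finitely generated, and a definable set such as the primes is not a preimage under any homomorphism to a finite monoid. We borrow from these papers the idea of splitting a polymorphism into unary homomorphisms with a fixed product. The reduction from Label Cover and its decoding by short lists are standard in promise constraint satisfaction \cite{BBKO}. Such arguments control only boundedly many primes, and the new ingredient here is a way of controlling all the others. Our algorithm builds on the use of $x\mapsto a^{\Omega(x)}$ in \cite{GJM} and on the scaling of linear programs in \cite{JL}. The role of cosets goes back to \cite{FV}. For infinite abelian groups of finite exponent with disequality, see \cite{BQ}.

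\section{Preliminaries}

We write $\N^+=\N\setminus\{0\}$ and $[n]=\{1,\ldots,n\}$. For $x\in\N^+$, the exponent of the prime $p$ in $x$ is $v_p(x)$, the vector of exponents is $\bv(x)$, and $\Omega(x)=\sum_p v_p(x)$. A \emph{coset} in $\Z_m$ is a set $a+w\Z_m$, possibly a singleton.

\emph{Definable} always means fo-definable in $(\N;\times)$ without constants. Definable sets are invariant under permutations of the primes. A \emph{unary expansion} is a structure $\Gamma=(\N;\times,U_1,\ldots,U_s)$ whose \emph{predicates} $U_i\subseteq\N$ are definable, and $\Gamma^+$ is its substructure on $\N^+$. We treat $\times$ as a ternary relation and express longer products with auxiliary variables. The problem $\CSP(\Gamma)$ is in NP \cite[Proposition~10]{GJM}.

Fix $m\geq2$ and call an integer \emph{large} if it is at least $m$. Two non-negative integers are \emph{similar} if they are equal, or are both large and congruent modulo $m$. Similarity is compatible with addition, and it divides $\N^+$ into $2m-1$ classes. The \emph{profile} of $x\in\N^+$ records, for each of these classes, the number of primes $p$ with $v_p(x)$ in the class, where any count above $m$ is replaced by $m$. We call $m$ a \emph{modulus} of $\Gamma$ if membership of a positive integer in each predicate depends only on its profile.

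\begin{proposition}\label{prop:modulus}
From formulas defining the predicates of a unary expansion one can compute a modulus, together with the profiles that each predicate contains.
\end{proposition}
\begin{proof}
We use the description of definable sets due to Mostowski and to Feferman and Vaught \cite{Mos,FeV}, in the form of \cite[Theorem~2]{Kam}. The positive part of a definable set is, effectively, a finite union of sets of the following form: all $x$ for which there are distinct primes $p_1,\ldots,p_n$ with $v_{p_i}(x)\in E_i$ for each $i$ and $v_q(x)\in E$ for every other prime $q$. Here $E,E_1,\ldots,E_n\subseteq\N$ are ultimately periodic, $0\in E$ and $0\notin E_i$. Take for $m$ a common multiple of all the periods that exceeds all the thresholds and all the numbers $n$. \qed
\end{proof}

\begin{lemma}\label{lem:small}
For every $x\in\N^+$ there is an $x'$ with the same profile and with $\Omega(x')\equiv\Omega(x)\pmod m$, which has fewer than $4m^2$ distinct prime factors and all exponents below $2m$.
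\end{lemma}
\begin{proof}
Replace each exponent by a similar one below $2m$. While some class contains the exponents of $2m$ or more primes, delete $m$ of those primes. At most $(2m-1)^2$ primes remain. \qed
\end{proof}

\section{CSPs over unary expansions of Skolem Arithmetic}\label{sec:main}

A single counterexample to the conjecture needs no machinery. The following set is definable and has an infinite basis.

\begin{proposition}\label{prop:col}
Let $U=\{p^n : p \text{ prime},\ 3\nmid n\}$. Then $\CSP(\N;\times,U)$ is NP-complete.
\end{proposition}
\begin{proof}
We reduce from 3-colouring. For each vertex $i$ take the atoms $x_i\times y_i=z_i$ and $U(z_i)$. For each edge $ij$ take $x_i\times u=x_j\times w^3$ and $U(u)$, with fresh $u,w$. A proper colouring $\chi$ by $\{0,1,2\}$ gives a solution with $x_i=2^{\chi(i)}$, $z_i=4$ and $w=2$. Conversely, all values in a solution are positive, and $i\mapsto\Omega(x_i)\bmod 3$ is a proper colouring. \qed
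\end{proof}

We now describe the general criterion. Let $\Gamma$ be a unary expansion with modulus $m$. For a non-empty $X\subseteq\N^+$, put $\delta(X)=0$ if $X=\{1\}$. Otherwise let $\delta(X)$ be the greatest common divisor of $m$ and all exponents of all members of $X$. For a predicate $U$, let $U[d]$ be the set of positive $d$-th powers in $U$, so that $U[0]=U\cap\{1\}$.

A positive divisor $d$ of $m$ is \emph{tight} for $U$ if $U[d]\neq\emptyset$ and $\delta(U[d])=d$. In that case, let $C(U,d)$ be the smallest coset in $\Z_m$ containing the residues of $\Omega(x)$ for all $x\in U[d]$. Note that $C(U,d)\subseteq d\Z_m$.

For a coset $B=a+w\Z_m$, a divisor $d$ of $m$ and $\alpha\in d\Z_m$, put
\[ B(\alpha,d)=a\alpha+wd\,\Z_m . \]
This set does not depend on the choice of $a$ and $w$.

\begin{definition}\label{def:scheme}
A \emph{scheme} $S=(a_1,\ldots,a_r;\Lambda)$ consists of $r\geq0$ elements of $\Z_m$ and a possibly empty family $\Lambda$ of cosets in $\Z_m$. For $d\mid m$ and $\alpha\in d\Z_m$, let $S(\alpha,d)$ be the profile of a number whose prime factors are precisely
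\begin{itemize}
\item $r$ primes with large exponents congruent to $a_1\alpha,\ldots,a_r\alpha$, and
\item for each $g\in\bigcup_{B\in\Lambda}B(\alpha,d)$, at least $m$ further primes with large exponents congruent to $g$.
\end{itemize}
The scheme \emph{fits} $\Gamma$ if, for every predicate $U$, every $d$ tight for $U$ and every $\alpha\in C(U,d)$, the numbers with profile $S(\alpha,d)$ belong to $U$.
\end{definition}

Call $\Gamma$ \emph{degenerate} if each of its predicates contains $0$ or is a subset of $\{1\}$.

\begin{theorem}\label{thm:main}
Let $\Gamma=(\N;\times,U_1,\ldots,U_s)$, where the $U_i\subseteq\N$ are fo-definable in $(\N;\times)$ without constants, and fix a modulus of $\Gamma$. If $\Gamma$ is degenerate or some scheme fits $\Gamma$, then $\CSP(\Gamma)$ is in P. Otherwise $\CSP(\Gamma)$ is NP-complete. Which of the two conditions holds is decidable from formulas defining the $U_i$.
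\end{theorem}

\subsection{Upper bounds}

The value $0$ is removed as in \cite[Lemma~1]{GJM}.

\begin{lemma}\label{lem:zero}
$\CSP(\Gamma)$ reduces in polynomial time to $\CSP(\Gamma^+)$. If $\Gamma$ is degenerate, then $\CSP(\Gamma)$ is in P.
\end{lemma}
\begin{proof}
Mark every variable that occurs in a predicate omitting $0$. Then close the marking under two rules for each atom $x\times y=z$: if $z$ is marked, mark $x$ and $y$, and if $x$ and $y$ are marked, mark $z$. Marked variables are positive in every solution. Setting the unmarked variables to $0$ satisfies every atom in which one of them occurs. So it remains to solve the other atoms in $\Gamma^+$. If $\Gamma$ is degenerate, every marked variable equals $1$ in every solution, and there is only one assignment to test. \qed
\end{proof}

\begin{proposition}\label{prop:P}
If some scheme fits $\Gamma$, then $\CSP(\Gamma^+)$ is in P.
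\end{proposition}
\begin{proof}
Take an instance with variables $V$. For each unary atom $t=U(x)$ we keep a number $d_t$, which is $0$ or a divisor of $m$ and is initially $1$. Let $L$ be the additive monoid of all $u\in\N^V$ such that
\[ u_x+u_y=u_z \text{ for each atom } x\times y=z, \qquad d_t\mid u_x \text{ for each atom } t=U(x). \]
We maintain the invariant that $(v_p(\sigma(x)))_{x\in V}\in L$ for every solution $\sigma$ and every prime $p$.

To update $t=U(x)$, put $g=0$ if $u_x=0$ for all $u\in L$. Otherwise let $g$ be the greatest common divisor of $m$ and all $u_x$ with $u\in L$. Every solution has $\sigma(x)\in U[g]$. If $U[g]$ is empty we reject, and otherwise we replace $d_t$ by $\delta(U[g])$. This preserves the invariant.

The old $d_t$ divides $g$, and $g$ divides the new $d_t$. So each $d_t$ changes at most $m$ times, and once no update changes anything, $d_t=g$ for every $t$. At that point each $t=U(x)$ is of one of two kinds:
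\begin{itemize}
\item $d_t=0$ and $1\in U$; or
\item $d_t$ is tight for $U$, some $u\in L$ has $u_x>0$, and the residues of the $u_x$ with $u\in L$ form exactly the subgroup $d_t\Z_m$.
\end{itemize}
We accept if and only if there is an $\omega\in L$ with $\omega_x\bmod m\in C(U,d_t)$ for every atom $t=U(x)$ of the second kind.

This takes polynomial time. Since the conditions defining $L$ are homogeneous, linear programming finds the set $V^+$ of coordinates that are positive somewhere on $L$. Summing witnesses gives a $u^*\in L$ that is positive on all of $V^+$. Let $G$ be the group of integer vectors that satisfy the conditions defining $L$ and vanish outside $V^+$. Then $L\subseteq G$, and adding a sufficiently big multiple of $mu^*$ takes any element of $G$ into $L$. So $L$ and $G$ have the same image modulo $m$. All our remaining tests are therefore systems of linear equations over $\Z$, which can be solved in polynomial time \cite{KB}.

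If $\sigma$ is a solution, then $\omega_x=\Omega(\sigma(x))$ defines a sum of elements of $L$. As $\sigma(x)\in U[d_t]$ for every $t=U(x)$, the algorithm accepts.

Conversely, suppose it accepts with witness $\omega$, and let $S=(a_1,\ldots,a_r;\Lambda)$ fit $\Gamma$. Choose a list $u^1,\ldots,u^k\in L$ such that, for every $t=U(x)$ of the second kind, each residue in $d_t\Z_m$ occurs at least $m$ times among $u^1_x,\ldots,u^k_x$. Representing residues by non-negative integers, form the list of vectors
\[ a_j\omega+mu^* \quad (j\in[r]), \qquad a\omega+wu^i+mu^* \quad (a+w\Z_m\in\Lambda,\ i\in[k]). \]
They all lie in $L$. Give each entry of the list its own prime, and let its $x$-coordinate be the exponent of that prime in $\sigma(x)$. Then $\sigma$ satisfies all atoms $x\times y=z$. For an atom of the first kind, $\sigma(x)=1\in U$. For one of the second kind, $\sigma(x)$ has profile $S(\omega_x,d_t)$ and so lies in $U$. \qed
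\end{proof}

The scheme is used only to prove correctness. The algorithm does not refer to it.

\subsection{Local endomorphisms}

In place of a core of $\Gamma$ we use homomorphisms that are defined on finitely many primes and are as simple as possible.

For a finite set $Q$ of primes, let $\gen{Q}$ be the multiplicative monoid it generates, and let $A(Q)$ be the finite set of its elements with all exponents below $2m$. A \emph{local endomorphism on $Q$} is a monoid homomorphism $h:\gen{Q}\to\N^+$ with $h(U\cap\gen{Q})\subseteq U$ for every predicate $U$. Its \emph{row} at a prime $q$ is the vector $h_q=(v_q(h(p)))_{p\in Q}$, so that $v_q(h(x))=h_q\cdot\bv(x)$. We call $h$ \emph{large} if all non-zero entries of its rows are large. We call $\Gamma$ \emph{expansive} if it has a large local endomorphism on every finite set of primes.

Let $\ell\in\N^Q$ and $\emptyset\neq Q'\subseteq Q$. We say that $\ell$ is \emph{flat on $Q'$} if its entries there are all zero, or are all positive and congruent modulo $m$. By the pigeonhole principle, $\ell$ is flat on some subset of $Q'$ of size at least $|Q'|/(m+1)$. The \emph{span of $\ell$ on $Q'$} is the smallest coset containing the residues of its entries there. We omit ``on $Q'$'' when $Q'=Q$. Writing the entries of $\ell$ as $a+wt_p$ gives the following fact.

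\medskip
\noindent($*$) If the span of $\ell$ is contained in the coset $B$, and $y\in(d\Z_m)^Q$ has coordinate sum $\alpha$, then $\ell\cdot y\in B(\alpha,d)$.
\medskip

A family $\Lambda$ of cosets \emph{covers} $h$ if the span of each non-flat row of $h$ is contained in a member of $\Lambda$. Being large and being covered by $\Lambda$ are preserved when $h$ is restricted to a subset of $Q$, and when the primes of $Q$ are renamed. The \emph{weight} of $\Lambda$ is $\sum_{B\in\Lambda}2^{m|B|}$. There are fewer than $2^m$ cosets, so replacing a member of $\Lambda$ by all the cosets properly contained in it makes the family strictly lighter.

\begin{lemma}\label{lem:min}
If $\Gamma$ is expansive, there are a family $\Lambda_0$ and an integer $n_0\geq4m^2$ such that
\begin{enumerate}
\item on every finite set of primes, some large local endomorphism is covered by $\Lambda_0$;
\item no large local endomorphism on $n_0$ or more primes is covered by a family lighter than $\Lambda_0$.
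\end{enumerate}
\end{lemma}
\begin{proof}
The family $\{\Z_m\}$ has the first property. Let $\Lambda_0$ be a lightest family that has it. Each lighter family fails on some finite set of primes, and hence on every set at least as big. There are only finitely many families, so one $n_0$ serves for all of them. \qed
\end{proof}

By ($*$), a covering family restricts the values that non-flat rows can take. The next lemma says that, for a lightest family, a bounded number of rows can be made to take all the permitted values at once. Put $K=m^22^m$.

\begin{lemma}\label{lem:rows}
Let $\Gamma$ be expansive and $|Q_0|\geq n_0(m+1)^K$. Let $h$ be a large local endomorphism on $Q_0$, covered by a family $\Lambda$ that is no heavier than $\Lambda_0$. Then there is a set $W$ of at most $K$ primes, with $h_q$ non-flat for all $q\in W$, that has the following property. For every $d\mid m$ and $\alpha\in d\Z_m$ there is a $y\in(d\Z_m)^{Q_0}$ with coordinate sum $\alpha$ such that each element of $\bigcup_{B\in\Lambda}B(\alpha,d)$ equals $h_q\cdot y$ for at least $m$ primes $q\in W$.
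\end{lemma}
\begin{proof}
No member of $\Lambda$ is contained in another, since dropping it would contradict Lemma~\ref{lem:min}(2). Let $B\in\Lambda$, and let $Q'\subseteq Q_0$ have size at least $n_0$. Some row of $h$ is non-flat on $Q'$ and has span exactly $B$ on $Q'$. Otherwise we could replace $B$ by the cosets properly contained in it and still cover the restriction of $h$ to $Q'$, again contradicting Lemma~\ref{lem:min}(2). The span of this row on $Q_0$ contains $B$ and lies in a member of $\Lambda$, so it too equals $B$.

Let $B_1,\ldots,B_k$ list each member of $\Lambda$ exactly $m^2$ times, so that $k\leq K$. For $j=1,\ldots,k$, choose a prime $q_j$ whose row is non-flat on $Q_{j-1}$ and has span $B_j$ there. Then choose $Q_j\subseteq Q_{j-1}$, of size at least $n_0(m+1)^{K-j}$, on which this row is flat. The primes $q_j$ are distinct, because the earlier rows are flat on $Q_{j-1}$. Put $W=\{q_1,\ldots,q_k\}$.

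Given $d$ and $\alpha$, we claim that the values $h_{q_j}\cdot y\in B_j(\alpha,d)$ can be prescribed independently. Start with any $y\in(d\Z_m)^{Q_0}$ of sum $\alpha$. For $j=1,\ldots,k$ in turn, add to $y$ a vector in $(d\Z_m)^{Q_0}$ that has sum zero and is supported on $Q_{j-1}$. This does not affect $h_{q_i}\cdot y$ for $i<j$, since those rows are flat on $Q_{j-1}$. If $B_j=a+w\Z_m$, the differences between entries of $h_{q_j}$ on $Q_{j-1}$ generate $w\Z_m$. So $h_{q_j}\cdot y$ can be changed by any element of $wd\,\Z_m$. By ($*$) it lies in $B_j(\alpha,d)$, and it can therefore be made any element of that coset. This proves the claim.

Finally, each $B(\alpha,d)$ has at most $m$ elements, and $m^2$ rows are available for it. \qed
\end{proof}

We also need to realise such vectors $y$ by members of a predicate.

\begin{lemma}\label{lem:prod}
Let $|Q_0|\geq4m^2$, let $d$ be tight for $U$, and let $y\in(d\Z_m)^{Q_0}$ have its coordinate sum in $C(U,d)$. Then there are $x_1,\ldots,x_n\in U[d]\cap A(Q_0)$, with $n\leq m|A(Q_0)|$ and $n\equiv1\pmod m$, such that $\sum_k\bv(x_k)\equiv y\pmod m$ and every $p\in Q_0$ divides some $x_k$.
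\end{lemma}
\begin{proof}
Put $X=U[d]\cap A(Q_0)$. Let $Y\subseteq(d\Z_m)^{Q_0}$ be the set of all $\sum_{x\in X}\lambda_x\bv(x)$ with $\sum_x\lambda_x\equiv1\pmod m$. It is a coset of the group $D$ generated by the differences $\bv(x)-\bv(x')$ with $x,x'\in X$.

Let $t>0$ be an exponent of a member of $U[d]$, and let $p,p'\in Q_0$ be distinct. By Lemma~\ref{lem:small} and a renaming of primes, some $x\in X$ has $v_p(x)\equiv t$, $v_p(x)>0$ and $v_{p'}(x)=0$. Exchanging $p$ and $p'$ gives another member of $X$. So $D$ contains the vector with $t$ at $p$, $-t$ at $p'$ and $0$ elsewhere. Since $d$ is tight, such exponents $t$ exist and generate $d\Z_m$. Hence every $p\in Q_0$ divides a member of $X$, and $D$ contains every vector of sum zero in $(d\Z_m)^{Q_0}$.

By Lemma~\ref{lem:small} again, the coordinate sums of the members of $Y$ form exactly $C(U,d)$. It follows that $y\in Y$. Choose its coefficients $\lambda_x$ in $[m]$, and list each $x\in X$ exactly $\lambda_x$ times. \qed
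\end{proof}

\subsection{Lower bounds}

A \emph{Label Cover} instance over $[R]$ is a bipartite graph with a map $\pi_{uu'}:[R]\to[R]$ for each edge $(u,u')$. A labelling $\lambda$ of the vertices satisfies this edge if $\pi_{uu'}(\lambda(u))=\lambda(u')$.

\begin{theorem}[\cite{ALMSS,Raz}]\label{thm:LC}
For every $\varepsilon>0$ there is an $R$ such that it is NP-hard to distinguish Label Cover instances over $[R]$ in which some labelling satisfies all edges from those in which every labelling satisfies less than an $\varepsilon$ fraction of the edges.
\end{theorem}

Throughout this subsection, $\Gamma$ is not degenerate and no scheme fits it. Fix a predicate $U_0$ that omits $0$ and has a member greater than $1$. By symmetry, every prime divides a member of $U_0$.

If $\Gamma$ is expansive, take $\Lambda_0$ and $n_0$ from Lemma~\ref{lem:min}. Otherwise choose $n_0$ such that there is no large local endomorphism on $n_0$ or more primes. Fix a set $Q$ of $n_0(m+1)^{K+1}$ primes, and put
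\[ N=m|A(Q)|,\qquad T=(m+1)^{(K+1)|Q|},\qquad \varepsilon=(NT)^{-2}. \]
Let $R$ be given by Theorem~\ref{thm:LC}. All these constants depend only on $\Gamma$ and $m$.

From a Label Cover instance over $[R]$ we build an instance $\psi$ of $\CSP(\Gamma)$. Besides auxiliary variables, it has variables $E_p$ and $F_{u,i,p}$, for $p\in Q$, vertices $u$ and labels $i\in[R]$. Its constraints are the following.
\begin{itemize}
\item[(a)] $E_p$ divides a member of $U_0$, for every $p$.
\item[(b)] $\prod_{i\in[R]}F_{u,i,p}=E_p$, for every $u$ and $p$.
\item[(c)] $\prod_{i\in\pi_{uu'}^{-1}(j)}F_{u,i,p}=F_{u',j,p}$, for every edge $(u,u')$ and all $j$ and $p$.
\item[(d)] $U\bigl(\prod_{i\in[R]}\prod_{p\in Q}F_{u,i,p}^{\,v_p(x_i)}\bigr)$, for every $u$, every predicate $U$ and all $x_1,\ldots,x_R\in U\cap A(Q)$ that are not all $1$.
\end{itemize}
By (a) and (b), all these variables are positive in any solution. So when the product in (c) is empty, we may express $F=1$ by $F\times F=F$. There is a bounded number of atoms for each vertex and each edge, and $\psi$ is computable in polynomial time.

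\begin{lemma}\label{lem:complete}
If some labelling $\lambda$ satisfies all edges, then $\psi$ is satisfiable.
\end{lemma}
\begin{proof}
Put $E_p=p$. Put $F_{u,i,p}=p$ if $i=\lambda(u)$, and $F_{u,i,p}=1$ otherwise. Then (a)--(c) hold, and the product in (d) equals $x_{\lambda(u)}$. \qed
\end{proof}

\begin{lemma}\label{lem:sound}
If $\psi$ is satisfiable, there are non-empty sets $I_u\subseteq[R]$ of size at most $NT$ such that $\pi_{uu'}(I_u)\cap I_{u'}\neq\emptyset$ for every edge $(u,u')$.
\end{lemma}
\begin{proof}
Fix a solution and identify the variables with their values. Let $f:\gen{Q}\to\N^+$ be the homomorphism with $f(p)=E_p$. By (b), and by (d) with $x_1=\cdots=x_R$, it maps $U\cap A(Q)$ into $U$ for every predicate $U$. Replacing the exponents of $x$ by similar ones changes neither the profile of $x$ nor that of $f(x)$. So $f$ is a local endomorphism.

If $\Gamma$ is not expansive, then $f$ is not large, and $0<v_q(E_p)<m$ for some $p$ and $q$. Put $I_u=\{i: q\mid F_{u,i,p}\}$. By (b) we have $0<|I_u|<m$, and by (c) we have $\pi_{uu'}(I_u)=I_{u'}$. So we may assume that $\Gamma$ is expansive.

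\medskip\noindent\emph{Step 1: a candidate scheme.}
Choose $Q_0\subseteq Q$, of size at least $n_0(m+1)^K$, on which the vector $(\Omega(E_p))_p$ is flat. If this vector were zero on $Q_0$, then $f$ would map $\gen{Q_0}$ to $1$. By Lemma~\ref{lem:small}, every predicate with a positive member would then contain $1$, and the scheme with $r=0$ and $\Lambda=\emptyset$ would fit. So there is a $c\in\Z_m$ with $\Omega(E_p)>0$ and $\Omega(E_p)\equiv c$ for all $p\in Q_0$.

Let $Q^*$ be the set of primes that divide some $E_p$. By (b), every $F_{u,i,p}$ lies in $\gen{Q^*}$. Choose a large local endomorphism $e$ on $Q^*$ that is covered by $\Lambda_0$. Let $b_1,\ldots,b_r$ be the residues of its non-zero flat rows, one for each such row. Put
\[ \Lambda=\{ca+w\Z_m : a+w\Z_m\in\Lambda_0\},\qquad S=(cb_1,\ldots,cb_r;\Lambda). \]
The coset $ca+w\Z_m$ depends only on $a+w\Z_m$ and has the same size, so $\Lambda$ is no heavier than $\Lambda_0$.

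Let $h$ be the restriction of $e\circ f$ to $\gen{Q_0}$. It is a large local endomorphism, and the entry of $h_q$ at $p$ is $e_q\cdot\bv(E_p)$. If $e_q$ is flat, then so is $h_q$. If $e_q$ is not flat, its span lies in some $a+w\Z_m\in\Lambda_0$, and ($*$) with $d=1$ puts the span of $h_q$ inside $ca+w\Z_m$. Thus $\Lambda$ covers $h$. Let $W$ be given by Lemma~\ref{lem:rows}. Note that $e_q$ is non-flat for every $q\in W$.

\medskip\noindent\emph{Step 2: faithful sets of labels.}
For $z\in\gen{Q^*}$ put
\[ \theta(z)=\bigl(\Omega(z),\,(v_q(e(z)))_{q\in W}\bigr). \]
This map takes products to sums. For a vertex $u$ and $J\subseteq[R]$, let $M_u(J)$ be the matrix whose column at $p\in Q_0$ is $\theta(\prod_{i\in J}F_{u,i,p})$. It is additive over disjoint sets $J$. By (b), the matrix $M=M_u([R])$ does not depend on $u$. Its rows are $(\Omega(E_p))_{p\in Q_0}$ and the $h_q$ with $q\in W$, and none of them is zero.

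Call two non-negative integer matrices of this shape \emph{equivalent} if they are congruent modulo $m$ and have their zero entries in the same places. This relation is compatible with addition and has at most $T$ classes. Call $J$ \emph{faithful at $u$} if $M_u(J)$ is equivalent to $M$. The set $[R]$ is faithful, and the empty set is not.

Every faithful set has a faithful subset of size at most $T$. Indeed, if $|J|>T$, two initial segments of $J$ have equivalent matrices, and deleting the labels between them preserves the class of $M_u(J)$.

\medskip\noindent\emph{Step 3: no vertex has $N$ pairwise disjoint faithful sets.}
Suppose that $u$ has. We show that $S$ fits $\Gamma$, which is a contradiction.

Let $d$ be tight for a predicate $U$, and let $\alpha\in C(U,d)$. Take $y$ from Lemma~\ref{lem:rows}, and then $x_1,\ldots,x_n$ from Lemma~\ref{lem:prod}. As $n\leq N$, there are pairwise disjoint faithful sets $J_1,\ldots,J_n$ at $u$. Let $J_0$ consist of the remaining labels, put $x_0=x_1$, and set
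\[ z=\prod_{k=0}^{n}\ \prod_{i\in J_k}\ \prod_{p\in Q_0}F_{u,i,p}^{\,v_p(x_k)} . \]
By (d) we have $z\in U$, and hence $e(z)\in U$. Moreover $z$ is a $d$-th power, because every $x_k$ is one. Since $M_u(J_0)\equiv(1-n)M\equiv0$, we get
\[ \theta(z)=\sum_{k=0}^{n}M_u(J_k)\,\bv(x_k)\equiv M\sum_{k=1}^{n}\bv(x_k)\equiv My \pmod m . \]
All entries of $\theta(z)$ are positive. To see this, note that each row of $M$ is positive at some $p$, that this $p$ divides some $x_k$ with $k\geq1$, and that $M_u(J_k)$ is positive in the same place. Therefore $z>1$ and $\Omega(z)\equiv c\alpha$, and for $q\in W$ the exponent $v_q(e(z))$ is positive and congruent to $h_q\cdot y$.

We can now read off the whole profile of $e(z)$. All its non-zero exponents are large, because $e$ is large.
\begin{itemize}
\item The non-zero flat rows of $e$ contribute exactly $r$ prime factors, since $z>1$. Their exponents are congruent to $b_1c\alpha,\ldots,b_rc\alpha$.
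\item Every other prime factor comes from a non-flat row, whose span lies in some $a+w\Z_m\in\Lambda_0$. By ($*$) applied to $\bv(z)$, its exponent has residue in $ac\alpha+wd\,\Z_m$. This is $B(\alpha,d)$ for the member $B=ca+w\Z_m$ of $\Lambda$.
\item The primes of $W$ are among these other factors. By the choice of $y$, they supply each residue in $\bigcup_{B\in\Lambda}B(\alpha,d)$ at least $m$ times.
\end{itemize}
So the member $e(z)$ of $U$ has profile $S(\alpha,d)$. Since $S$ was defined independently of $U$, $d$ and $\alpha$, it fits $\Gamma$.

\medskip\noindent\emph{Step 4: the lists.}
At each vertex $u$ choose a maximal family of pairwise disjoint faithful sets of size at most $T$, and let $I_u$ be its union. By Step~3, $|I_u|\leq NT$. By Step~2 and maximality, $I_u$ contains a faithful set and meets every faithful set. Let $(u,u')$ be an edge, and let $J\subseteq I_{u'}$ be faithful at $u'$. By (c), $M_u(\pi_{uu'}^{-1}(J))=M_{u'}(J)$. So $\pi_{uu'}^{-1}(J)$ is faithful at $u$ and meets $I_u$, as required. \qed
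\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The tractable cases follow from Lemma~\ref{lem:zero} and Proposition~\ref{prop:P}. In the remaining case, suppose that $\psi$ is satisfiable. Label each vertex $u$ independently and uniformly from the set $I_u$ of Lemma~\ref{lem:sound}. Each edge is satisfied with probability at least $\varepsilon$, so some labelling satisfies at least an $\varepsilon$ fraction of the edges. Together with Lemma~\ref{lem:complete} and Theorem~\ref{thm:LC}, this proves NP-hardness, and hence NP-completeness.

For decidability, Proposition~\ref{prop:modulus} and Lemma~\ref{lem:small} let us compute the tight divisors and the cosets $C(U,d)$. If a residue occurs more than $m$ times among $a_1,\ldots,a_r$, deleting one occurrence changes no profile $S(\alpha,d)$. So only finitely many schemes need to be tried. Degeneracy is expressed by a sentence of Skolem Arithmetic, which is decidable \cite{Mos}. \qed
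\end{proof}

\section{Bases and complexity}\label{sec:basis}

For definable non-empty $U\subseteq\N\setminus\{0,1\}$, the two results of \cite{GJM} quoted in the introduction are special cases of Theorem~\ref{thm:main}. A profile $S(\alpha,d)$ is either the profile of $1$ or is shared by numbers with arbitrarily big least exponent. So no scheme fits when the basis is finite. If $U\supseteq\{a,a^2,\ldots\}$, then the exponents of $a$, with $\Lambda=\emptyset$, form a fitting scheme.

When the number of prime factors is bounded, a refinement of the second condition gives the whole answer.

\begin{corollary}\label{cor:bounded}
Let $U\subseteq\N\setminus\{0,1\}$ be non-empty and definable, and suppose its members have boundedly many distinct prime factors. Fix $b\in\Omega(U)$ and put $c=\gcd\{\Omega(x)-b:x\in U\}$. If $c>0$ and there is an $a\in\N^+$ with $a^n\in U$ for all sufficiently big $n\equiv b\pmod c$, then $\CSP(\N;\times,U)$ is in P. Otherwise it is NP-complete.
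\end{corollary}
\begin{proof}
The divisor $\delta(U)$ is tight, and $C(U,d)\subseteq C(U,\delta(U))=b+c\Z_m$ for every tight $d$. If $c>0$, each element of $b+c\Z_m$ is the residue of arbitrarily big integers $n\equiv b\pmod c$. So if $a$ exists, its exponents form a fitting scheme with $\Lambda=\emptyset$.

Conversely, a fitting scheme $(a_1,\ldots,a_r;\Lambda)$ has $\Lambda=\emptyset$, because the number of prime factors is bounded. Represent the $a_j$ in $[m]$, and let $a$ have exponents $a_1,\ldots,a_r$. Then $a^n\in U$ for every $n\geq m$ with residue in $b+c\Z_m$. As $1\notin U$, we have $a>1$. So $\Omega$ is not constant on $U$, and $c>0$. \qed
\end{proof}

The basis of a definable set is ultimately periodic. Indeed, suppose that $x\in U$ has large least exponent $n$, and that $n'$ is similar to $n$. Change one exponent $n$ of $x$ to $n'$, and raise the other positive exponents by big multiples of $m$. The result lies in $U$ and has least exponent $n'$. The next theorem therefore covers every infinite basis that can occur.

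\begin{theorem}\label{thm:basis}
For every infinite ultimately periodic $\mathcal{B}\subseteq\N^+$ there are definable sets $U,U'\subseteq\N\setminus\{0,1\}$ with $\basis(U)=\basis(U')=\mathcal{B}$ such that $\CSP(\N;\times,U)$ is in P and $\CSP(\N;\times,U')$ is NP-complete.
\end{theorem}
\begin{proof}
Choose $t$ such that membership of $n\geq t$ in $\mathcal{B}$ depends only on $n\bmod t$, and put $D=\mathcal{B}\cap[t,2t)$. After doubling $t$ we may assume that $D$ has a member not divisible by $t$. For positive integers $(k_j)_{j\in D}$ put $\kappa=\sum_j jk_j$, and let $X$ consist of
\begin{itemize}
\item the numbers that have, for each $j\in D$, exactly $k_j$ prime factors with exponent in $j+t\N$, and no other prime factors; and
\item the numbers $p^iq^n$, where $p\neq q$ are primes, $i\in\mathcal{B}$, $i<t\leq n$ and $i+n\equiv\kappa\pmod t$.
\end{itemize}
The set $X$ is definable, has basis $\mathcal{B}$, and its members have boundedly many distinct prime factors. On $X$ the function $\Omega$ is unbounded and congruent to $\kappa$ modulo $t$. So in Corollary~\ref{cor:bounded} we have $c>0$, $t\mid c$ and $b\equiv\kappa\pmod t$.

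Let $g=\gcd(D\cup\{t\})$. For $U$, choose the $k_j$ so that $\kappa\equiv g\pmod t$. Let $a$ have $k_j$ prime factors of exponent $j/g$ for each $j\in D$, and no others. Then $a^n\in U$ whenever $n\geq t$ and $n\equiv g\pmod t$, so the problem is in P.

For $U'$, take all $k_j=t$. Now every $n\equiv b\pmod c$ is a multiple of $t$. But each member of $U'$ has an exponent not divisible by $t$, so it is not an $n$-th power for such $n$. Hence the problem is NP-complete. \qed
\end{proof}

Table~\ref{tab:ex} gives some examples. Its first two lines follow from Corollary~\ref{cor:bounded}, and the others are verified below.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|}
\hline
Members of $U\subseteq\N^+$ & $\CSP(\N;\times,U)$\\
\hline
$p^n$ with $p$ prime and $2\nmid n$ & P\\
$p^n$ with $p$ prime and $3\nmid n$ & NP-complete\\
non-cubes & P\\
numbers above $1$ whose non-zero exponents are all odd & NP-complete\\
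numbers with at least $j$ odd exponents, $j\geq1$ & P\\
numbers with exactly $j$ odd exponents, $j$ odd & P\\
numbers with exactly $j$ odd exponents, $j\geq2$ even & NP-complete\\
\hline
\end{tabular}
\medskip
\caption{Some definable sets. All of them have an infinite basis.}\label{tab:ex}
\end{table}

\begin{example}
For the non-cubes take $m=3$. Only $d=1$ is tight, and the scheme with $r=0$ and $\Lambda=\{\Z_3\}$ fits.

For the numbers above $1$ whose non-zero exponents are all odd, take $m=2$. Then $0\in C(U,1)$, because $6\in U$. For any scheme $S$, a number with profile $S(0,1)$ equals $1$ or has a positive even exponent. So no scheme fits.
\end{example}

\begin{example}
For the last three lines take an even $m>j$. Every tight $d$ is odd, so $r=0$ and $\Lambda=\{\Z_m\}$ give a fitting scheme for ``at least $j$''. For ``exactly $j$'', every $\alpha\in C(U,d)$ has the parity of $j$. If $j$ is odd, the scheme $(1,\ldots,1;\emptyset)$ with $r=j$ fits. If $j$ is even, every $a_i\alpha$ is even. A number with profile $S(\alpha,d)$ then has either no odd exponent or at least $m$ of them, and no scheme fits.
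\end{example}

\section{Final remarks}

We have classified the expansions of $(\N;\times)$ by finitely many sets definable without constants. The lower bound is slightly stronger than stated. The solutions built in Lemma~\ref{lem:complete} take their values in a finite set that depends only on $\Gamma$. So in every hard case it is already NP-hard to distinguish instances with a solution in this fixed set from instances with no solution in $\N$.

Our proof does not cover predicates defined with constants, because Lemmas~\ref{lem:min} and~\ref{lem:prod} use the full symmetry between the primes. Nor does it cover relations of higher arity, which form the next stage proposed in \cite{GJM}. These can compare the exponents of different variables, so they are not determined by profiles. They can also force two values above $1$ to have different sets of prime factors, which never happens in the solutions built in Proposition~\ref{prop:P}. Further algorithms will be needed there.

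\end{document}
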